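# A Counting Proof of the Exponential Decay Theorem for Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo simulations of a semi-Markov process can be stopped after $N$ transitions because the probability of falling short of the target time $T$ decays exponentially in $N$. This is the main theorem of Hauskrecht [2]. Both its original proof and the shortest proof known to us apply Markov's inequality to an exponential transform. We prove it by a single union bound that involves no expectations. If $a$ is the lower quartile of the transition time, the probability of falling short is at most $2^{2T/a-N}$. The theorem follows for every $N$ and without the assumption of a finite mean. The same count applies to state-dependent time models and to factored processes with arbitrary dependencies.

## 1 Introduction

A continuous-time semi-Markov process (SMP) can make arbitrarily many transitions before a fixed time $T$, so simulating it up to that time has no worst-case cost bound. Hauskrecht [2] resolves this by stopping every trajectory after $N$ steps. His analysis rests on the exponential decay theorem [2, Theorem 2]. Let $S_N$ be a sum of $N$ independent copies of a transition time $t$ that has a density and a finite mean. The theorem asserts that for $\beta>0$ there are positive constants $A(T,\beta)$ and $C(\beta)$, which also depend on the density, such that

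$$p_N=P(S_N<T)\le A(T,\beta)\,e^{-NC(\beta)}\qquad\text{for all } N>T/E(t).$$

The proof in [2] centers the sum and applies Chernoff's bound. The centering is unnecessary, and the shortest proof we know is the classical calculation

$$p_N\le P\left(e^{-\beta S_N}\ge e^{-\beta T}\right)\le e^{\beta T}E\left(e^{-\beta S_N}\right)=e^{\beta T}\left[E(e^{-\beta t})\right]^N, \tag{1}$$

together with the fact that $E(e^{-\beta t})<1$ because $t>0$ almost surely (see, for example, [5, 7]). This is the proof we compare against. It uses an exponential transform, Markov's inequality, the product rule for expectations, and a strict inequality between integrals. Stein's block argument [10] avoids the transform, but its decay rate depends on $T$.

Our proof observes that **at most $T/a$ steps of length at least $a$ fit before time $T$**, and takes a union bound over the positions of the other steps. It needs one quantile of the time model and the definition of independent events. The simplification we claim is that none of the four tools above is needed. The proof is a few sentences long, but it does not use fewer symbols than (1), and it is less sharp numerically. Section 3.1 compares the constants.

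The ingredients are old. Splitting steps at a threshold is standard in renewal theory, where it is followed by a comparison with geometric variables [9, Chapter 3]. Bounding a binomial tail by a sum over subsets is folklore, familiar from percolation and small-ball estimates; Linial and Luria [8] give a sharper form. Kuszmaul [6, Lemma 3] uses a similarly crude count for upper tails of geometric sums. Our contribution is to show that these ingredients alone give the theorem of [2] and its algorithmic consequences.

Section 2 fixes the model. Section 3 proves the decay theorem, derives the sample complexity of the truncated algorithm, and treats factored processes.

## 2 Semi-Markov Processes

An SMP has finitely many states and starts in a state $s_0$. From state $s$ it selects a successor $s'$ with probability $P(s'|s)$ and moves there after a time drawn from a density $p(t|s,s')$ on $[0,\infty)$. Given the sequence of states, the transition times $t_1,t_2,\ldots$ are independent. We write $S_N=t_1+\cdots+t_N$, and $s_T$ for the state at time $T>0$.

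We use only one property of a time density: $P(t<a)\to0$ as $a\downarrow0$. Hence for every $q>0$ there is a threshold $a>0$ with $P(t<a)\le q$. For finitely many densities, the smallest of their thresholds serves them all. Once $a$ is fixed, we call a time *short* if it is less than $a$, and *long* otherwise.

## 3 Truncated MC Algorithms for State Prediction

To estimate $P(s_T=v|s_0)$, the Monte Carlo (MC) algorithm of [2] does the following:

- **simulate** $M$ independent trajectories for at most $N$ transitions each, guessing the state at time $T$ whenever $S_N<T$;
- **return** the fraction $\mu_{N,M}(v)$ of runs that report $v$.

### 3.1 Probability of an Incomplete Trajectory

We begin with a single time density, which is the setting of [2, Theorem 2].

**Theorem 1** *Let $t_1,\ldots,t_N$ be independent copies of a time $t$ with a density on $[0,\infty)$, and choose $a>0$ with $P(t<a)\le1/4$. For all $N\ge1$ and $T>0$,*

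$$p_N=P(S_N<T)\le 2^{\,2T/a-N}. \tag{2}$$

*Moreover, for every $\beta>0$,*

$$p_N\le e^{\beta T}e^{-NC(\beta)},\qquad C(\beta)=\min\{\ln2,\ \beta a/2\}>0. \tag{3}$$

**Proof.** If $S_N<T$, then at most $T/a$ steps are long, so some set of at least $N-T/a$ steps is entirely short. A given set of such a size is entirely short with probability at most $4^{-(N-T/a)}$, by independence. There are at most $2^N$ sets, so

$$p_N\le 2^N\,4^{-(N-T/a)}=2^{\,2T/a-N}.$$

For (3), put $\theta=C(\beta)/\ln2\in(0,1]$. Then $p_N\le p_N^{\theta}\le e^{C(\beta)(2T/a-N)}\le e^{\beta T-NC(\beta)}$. ■

Inequality (2) already proves the decay theorem, with $A=4^{T/a}$ and $C=\ln 2$. Inequality (3) puts it in the form used in [2], with prefactor $e^{\beta T}$ and a rate independent of $T$. Neither inequality needs $E(t)<\infty$ or $N>T/E(t)$.

**Arbitrary decay rates.** Given any $C>0$, replace $1/4$ by $q=e^{-C}/2$ and choose $a$ accordingly. The same count gives

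$$p_N\le 2^Nq^{\,N-T/a}=q^{-T/a}e^{-NC}. \tag{4}$$

So every exponential rate is attained. This fact is known from the work of Beljaev and Maksimov [1]; see [4, Proposition 1.1].

**Comparison of constants.** The statement of [2, Theorem 2] leaves the constants unspecified. Its proof yields the pair $A=e^{\beta T}$, $C=-\ln E(e^{-\beta t})$. Counting gives this prefactor in (3) and this rate in (4), but not both at once. For that particular pair one should still use (1).

As an illustration, take the Gamma model of [2], with shape 5, scale 2 and $T=500$. Here $P(t<20/3)\approx0.244$, so (2) reads $p_N\le2^{150-N}$. It guarantees $p_N\le2^{-10}$ at $N=160$, whereas (1) with $\beta=0.13$ does so at $N=63$.

**State-dependent time models.** Independence entered the proof only through the inequality

$$P(t_i<a\text{ for all }i\in I)\le4^{-|I|}\qquad\text{for each fixed set }I.$$

In a general SMP, choose one $a$ that works for all the densities $p(t|s,s')$. The inequality holds conditionally on each sequence of visited states, and therefore unconditionally. Thus (2) and (3) hold unchanged for every finite-state SMP.

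### 3.2 Complexity of the Truncated Algorithm

Theorem 1 also yields the sample complexity result [2, Theorem 3].

**Theorem 2** *Let $0<\epsilon,\delta<1$, and let $a>0$ satisfy $P(t<a)\le1/4$ for every time density of the SMP. Put $C=\min\{\ln2,a/2\}$. Suppose that $M\ge\frac{2}{\epsilon^2}\ln\frac2\delta$ and that either*

$$N\ge\frac{2T}{a}+\log_2\frac2\epsilon\qquad\text{or}\qquad N\ge\frac1C\left[T+\ln\frac2\epsilon\right].$$

*Then $P\big(|\mu_{N,M}(v)-P(s_T=v|s_0)|\ge\epsilon\big)\le\delta$.*

**Proof.** By (2), or by (3) with $\beta=1$, we have $p_N\le\epsilon/2$. Let $r$ be the probability that one truncated run reports $v$. A run reports the true state of its untruncated trajectory unless $S_N<T$, so $|r-P(s_T=v|s_0)|\le\epsilon/2$.

Hoeffding's inequality [3] states that the average of $M$ independent Bernoulli variables with mean $r$ differs from $r$ by at least $\eta$ with probability at most $2e^{-2M\eta^2}$. For $\eta=\epsilon/2$ this is at most $\delta$. The triangle inequality completes the proof. ■

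### 3.3 Extension to Factored SMPs

In a factored SMP, each of $k$ finite-valued state variables has its own clock. Whenever a clock is started or reset, the simulator draws the variable's next value and a waiting time, which we call a *timer*. The timers come from finitely many densities. When a timer expires, its variable changes, and the clocks of that variable and its dependents are reset.

The analysis in [2] considers fully independent and fully dependent variables. Counting timers covers every dependency structure.

**Theorem 3** *Choose $a>0$ such that $P(t<a)\le q=2^{-k-1}$ for every time density of a factored SMP. The probability that its $N$th transition, counted over all variables, occurs before $T$ is at most $2^{\,k(k+1)T/a-N}$.*

**Proof.** Number the timers in the order they are drawn. Given all earlier draws, each timer is short with probability at most $q$. Hence a fixed set $I$ of timers is entirely short with probability at most $q^{|I|}$.

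At most $k$ timers are drawn at the start and after each transition. The $N$ timers that cause the first $N$ transitions are therefore among the first $kN$ drawn. The expired timers of one variable occupy non-overlapping time intervals. So if these $N$ transitions occur before $T$, at most $kT/a$ of their timers are long.

In that case at least $N-kT/a$ of the first $kN$ timers are short. A union bound over subsets bounds the probability by $2^{kN}q^{\,N-kT/a}=2^{\,k(k+1)T/a-N}$. ■

The proof of Theorem 2 now applies with the same $M$ and with $N\ge k(k+1)T/a+\log_2(2/\epsilon)$.

## 4 Conclusions

The exponential decay theorem follows from one count: an incomplete trajectory has at most $T/a$ long steps, and these can be placed in at most $2^N$ ways. The count also gives a truncation rule that requires only a lower quartile $a$. After the first $2T/a$ steps, each further step halves the bound on the truncation error. When the Laplace transform is available and numerical sharpness matters, the classical bound (1) remains preferable.
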